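# Identifying a Markov Decision Process from Its Doubly Regularized Values and Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing both the policy and the dynamics gives an agent two parameters, a temperature $\eta$ and a robustness level $\beta$. We ask what its behavior reveals about the underlying Markov decision process (MDP) as these parameters vary. For Kullback–Leibler penalties, we determine exactly when two finite-horizon MDPs have the same optimal value for all $(\beta,\eta)$: three elementary moves and a cancellation rule account for every such coincidence. Agreement on a segment of one ray $\beta=c\eta$ forces agreement everywhere if and only if $c$ is irrational. Within an explicit class containing almost every MDP, the probabilities of the *first action alone* determine the horizon, the states, all transition probabilities, the reference policy, and all returns up to a common constant. For MDPs of bounded size, $\mathcal O(HS^2A)$ parameter pairs suffice. Identification fails with either regularizer alone.

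## 1. Introduction

Regularization enters reinforcement learning (RL) in two places. A penalty on the policy produces soft optimal policies (Geist et al., 2019). A penalty on an adversary who changes the dynamics produces robust ones (Yang et al., 2023; Zhang et al., 2024). He, Liu and Xu (2026) combine the two in the doubly regularized MDP and study how to learn its optimal policy. They stress that this policy is stochastic.

A stochastic policy exposes differences of $Q$-values, which invites the inverse question. At a single pair $(\beta,\eta)$ the answer is disappointing: for any transition kernel, the Bellman equation can be solved for a reward that reproduces the given $Q$-functions. But $\beta$ and $\eta$ belong to the agent, and they are tuned while the environment stays fixed. We therefore ask:

*Which MDPs are indistinguishable under double regularization, and how much of an MDP can be read off from the way its optimal behavior responds to the two parameters?*

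We answer both parts when the two penalties are Kullback–Leibler (KL) divergences. Our contributions are as follows.

- We give a complete list of the transformations that preserve the doubly regularized value. The list applies to all finite MDPs.
- We show that a *regular* MDP is determined by its value at the initial state among all MDPs of all sizes, up to duplication and regrouping of branches. Among regular MDPs it is determined by its first-step policy. Almost every MDP is regular.
- We show that $\mathcal O(HS^2A)$ parameter pairs suffice, and that this order is optimal for value observations.
- We show that the results are sharp. They fail for $\beta=\infty$, for $\eta=0$, and on every ray of rational slope. On the ray $\beta=\eta$, every MDP has the value of a two-step MDP.

**Notations** An *exponential sum* is a finite sum $\sum_i a_ie^{\gamma_ix}$ with real $a_i,\gamma_i$. It is *squarefree* if it is not divisible, in the ring of exponential sums, by the square of a sum with at least two terms. We write $\mathbb K$ for the fraction field of this ring. The *Newton polytope* of a Laurent polynomial is the convex hull of its exponent vectors. A rational function is *subtraction-free* if it is a ratio of nonzero Laurent polynomials with nonnegative coefficients.

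## 2. Most Related Work

Two lines of work are closest to this one. The sources of our techniques are credited in Appendix A.

**Identifiability in Inverse RL** With known dynamics, one soft optimal policy determines the reward only up to shaping (Ng et al., 1999; Magnac & Thesmar, 2002; Cao et al., 2021; Skalse et al., 2023). Rawat & Rust (2026) give a recent survey. Cao et al. (2021) and Rolland et al. (2022) remove the ambiguity by observing the policy at every state under several known kernels or discount factors. We observe one state of one environment, whose dynamics and size are unknown, and recover the dynamics as well. In exchange we need many parameter values.

**Equivalent Models** Bisimulation is the classical sufficient condition for two MDPs to be interchangeable (Larsen & Skou, 1991; Givan et al., 2003). Value equivalence is much weaker (Grimm et al., 2020), and Kastner et al. (2023) strengthen it for risk-sensitive planning by matching return distributions. Richens & Everitt (2024) and Richens et al. (2025) extract a world model from an agent by varying its environment or its goals. Here the environment and the reward stay fixed, and only the strength of regularization varies.

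## 3. Preliminaries

**Doubly Regularized MDP** An MDP $M$ has a horizon $H$, finite state sets $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, a finite action set at each state, kernels $P_h$ for $h<H$, real rewards $r_h$, and a reference policy $\widetilde\pi_h$ of full support. Unreachable states are discarded. With KL penalties of weight $\beta$ on the dynamics and $\eta$ on the policy, dynamic programming gives $Q_H=r_H$ and

$$
Q_h(s,a)=r_h(s,a)-\beta\ln\sum_{s'}P_h(s'|s,a)e^{-V_{h+1}(s')/\beta},\qquad
V_h(s)=\eta\ln\sum_a\widetilde\pi_h(a|s)e^{Q_h(s,a)/\eta}.
$$

The optimal policy is $\pi_h\propto\widetilde\pi_he^{Q_h/\eta}$ (He, Liu and Xu, 2026, Proposition 3.1, Lemma D.6 and (4.5)). Shannon entropy is the case of a uniform reference, up to an explicit additive term in the value. We call $V_M(\beta,\eta)=V_1(s_1)$ the *value* and $\pi_1(\cdot|s_1)$ the *first-step policy*.

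**Decision Trees** A *tree* is either a real number, called a leaf, or a node $\tau(w;T_1,\dots,T_k)$. Here the $T_j$ are trees, $w$ is a positive probability vector, and the type $\tau$ is $\mathsf C$ (choice) or $\mathsf L$ (lottery). Put $t_{\mathsf C}=1/\eta$ and $t_{\mathsf L}=-1/\beta$. A leaf is its own value, and the value of a node $T$ is defined by

$$
e^{t_\tau V_T}=\sum_jw_je^{t_\tau V_{T_j}}.\tag{3.1}
$$

The *translate* $T+\gamma$ adds $\gamma$ to every leaf. The tree $T*U$ replaces each leaf $\gamma$ of $T$ by $U+\gamma$. It describes the task $T$ followed by the independent task $U$, and $V_{T*U}=V_T+V_U$.

An MDP unfolds into trees by $T_H(s,a)=r_H(s,a)$ and

$$
T_h(s)=\mathsf C\big(\widetilde\pi_h(\cdot|s);T_h(s,\cdot)\big),\qquad
T_h(s,a)=\mathsf L\big(P_h(\cdot|s,a);T_{h+1}(\cdot)\big)+r_h(s,a),
$$

omitting successors of probability zero. The tree $T_M=T_1(s_1)$ has value $V_M$. Its leaves are the returns of the trajectories, so moving reward along trajectories does not change it. Conversely, every tree comes from an MDP after padding with one-child nodes.

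**Definition 3.1** (Moves). The following moves may be applied to any subtree, in either direction.

- **(M1) Bisimulation.** Reorder children, merge two identical children by adding their weights, or replace a one-child node by its child.
- **(M2) Regrouping.** Replace a child of the same type as its parent by that child's children, multiplying the weights.
- **(M3) Exchange.** Replace $U*U'$ by $U'*U$.

We write $T\sim T'$ if moves lead from $T$ to $T'$. We write $T\approx T'$ if $T*U\sim T'*U$ for some tree $U$.

Every move preserves the value. The *reduced form* $\mathrm{red}(T)$ is obtained from the leaves upward by regrouping, merging and deleting one-child nodes. We regard it as unordered, and it is invariant under (M1) and (M2). In a reduced tree, types alternate and each node has at least two children, all distinct.

**Identification Goal** An *irrational segment* is a set $\{(c\eta,\eta):\eta\in J\}$, where $c>0$ is irrational and $J\subset(0,\infty)$ is a nonempty open interval. Every nonempty open set of parameters contains one. We aim to recover $M$ from its value or its first-step policy on such a segment.

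## 4. Normal Form

Fix an irrational $c>0$ and restrict to $\beta=c\eta$. Put $x=1/\eta$ and $\lambda=-1/c$, so that $t_{\mathsf C}=x$ and $t_{\mathsf L}=\lambda x$. The right side of (3.1) is positive and equals $1$ at $x=0$. By induction, each $V_T$ extends to a real-analytic function of $x\in\mathbb R$. In particular, agreement on a segment is agreement for all $x$.

The idea is that a choice sees the lotteries below it as independent variables, and a lottery sees the choices below it in the same way. Each Bellman backup then becomes a polynomial, which can be factored.

Algorithm 1 takes finitely many trees and a finitely generated group $\Gamma\subset\mathbb R$ containing their leaves. It builds a list $\mathcal P$ of analytic functions, called *primes*, each with a type. Let $\mathcal R_\tau$ be the real algebra generated by the functions $e^{t_\tau\gamma}$, $\gamma\in\Gamma$, and by the *variables* $e^{t_\tau p}$, where $p\in\mathcal P$ has the type opposite to $\tau$.

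---
**Algorithm 1** Bellman Factorization

1. Set $\mathcal P\leftarrow\emptyset$.
2. **For** each node $T=\tau(w;T_1,\dots,T_k)$, children first:
   - Factor $\sum_jw_je^{t_\tau V_{T_j}}$ into irreducibles in $\mathcal R_\tau$, each scaled to equal $1$ at $x=0$.
   - For each factor $G$ in turn, if $G$ is not a unit multiple of $e^{t_\tau p}$ for any $p\in\mathcal P$, append the prime $t_\tau^{-1}\ln G$ with type $\tau$.

---

**Proposition 4.1** (Normal form). Algorithm 1 is well defined, and the following hold at every stage, for both types $\tau$.

(a) The primes are linearly independent over $\mathbb Q$ modulo constants.

(b) The variables of $\mathcal R_\tau$ are algebraically independent over $\mathbb K$. The ring $\mathcal R_\tau$ has unique factorization, and the $e^{t_\tau p}$, $p\in\mathcal P$, are pairwise non-associate irreducibles in it.

(c) Each $e^{t_\tau p}$ is subtraction-free in $\mathcal R_\tau$.

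Moreover, every processed subtree has a unique *normal form* $V_T=\gamma+\sum_pn_pp$, with $\gamma\in\Gamma$ and integers $n_p\ge0$.

## 5. Theoretical Results

We begin with the characterization, which needs no assumption on the MDPs.

**Theorem 5.1** (All invariances). For MDPs $M$ and $M'$, the following are equivalent.

(i) $V_M=V_{M'}$ on an irrational segment.

(ii) $V_M=V_{M'}$ for all $\beta,\eta>0$.

(iii) $T_M\approx T_{M'}$.

Likewise, suppose that the MDPs have the same first actions, and write $T_a=T_1(s_1,a)$. Their first-step policies agree on an irrational segment if and only if they agree everywhere. This happens if and only if $\widetilde\pi_1=\widetilde\pi_1'$ and $T_a*T_b'\approx T_b*T_a'$ for all $a,b$.

Exchange and cancellation require special structure. The next assumption excludes it.

**Assumption 5.2** (Regularity). We call $M$ *regular* if the following hold.

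- **(R1)** Every state has at least two actions, and every $P_h(\cdot|s,a)$ has at least two support points.
- **(R2)** For each $h<H$, different pairs $(s,a)$ have different rows $P_h(\cdot|s,a)$.
- **(R3)** At each $s\in\mathcal S_H$ the rewards $r_H(s,\cdot)$ are distinct, and $\prod_{s\in\mathcal S_H}Z_s$ is squarefree, where $Z_s(x)=\sum_a\widetilde\pi_H(a|s)e^{xr_H(s,a)}$.

Condition (R3) holds whenever the last-step reward differences are linearly independent over $\mathbb Q$ (Lemma C.2). So for any reference policy, with at least two actions per state and two states at each step $h\ge2$, almost every $(P,r)$ is regular.

**Theorem 5.3** (Identification). Let $M$ be regular.

(a) If an arbitrary MDP $M'$ has the same value as $M$ on an irrational segment, then $\mathrm{red}(T_{M'})=T_M$. In particular, $\sum_h|\mathcal S_h'|\ge\sum_h|\mathcal S_h|$.

(b) Suppose that a regular MDP $M'$ has the same value, or the same first-step policy, as $M$ on an irrational segment. Then $H'=H$. After relabeling the states at each step and the actions at each state, $P'=P$, $\widetilde\pi'=\widetilde\pi$, and there are functions $\Phi_h$ with

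$$
r_h'(s,a)=r_h(s,a)+\Phi_h(s)-\Phi_{h+1}(s')\quad\text{whenever }P_h(s'|s,a)>0,\tag{5.1}
$$

and $r_H'(s,a)=r_H(s,a)+\Phi_H(s)$.

The shaping in (5.1) must hold for every possible successor, whereas ordinary inverse RL allows shaping in expectation. If the kernels have full support, each $\Phi_h$ is constant, and the reward is identified up to one constant per step. The first-step policy then determines, up to relabeling, the optimal policy at every state under every other divergence and policy regularizer in He, Liu and Xu (2026). Part (a) says that a surrogate model with the right values over a range of parameters cannot have fewer states than the true one.

For MDPs of bounded size, neither irrational slopes nor infinitely many observations are needed.

**Corollary 5.4** (Finitely many observations). Consider MDPs with horizon at most $H$, at most $S$ states per step and at most $A$ actions per state. Let $m=2HSA(S+1)+1$. For every $c>0$ outside a finite set of rationals, and every $(\eta_1,\dots,\eta_m)$ outside a closed null set depending on $c$, the following holds. Any two such MDPs whose values agree at the $m$ pairs $(c\eta_i,\eta_i)$ have the same values everywhere. The same is true of first-step policies. For values and $S,A,H\ge2$, no set of fewer than $(H-2)SA(S-1)$ pairs has this property.

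## 6. Sharpness

We first show that both regularizers are needed, and that irrationality is the exact condition on the ray.

**Proposition 6.1.** Let $M$ be regular with $H\ge2$. On each of the following parameter sets, some $M'$ with $T_{M'}\not\approx T_M$ has the same value and first-step policy as $M$:

(a) $\beta=\infty$, with $\eta$ arbitrary;

(b) $\eta=0$, with $\beta$ arbitrary;

(c) a ray $\beta=c\eta$ with $c$ rational.

Moreover, on the ray $\beta=\eta$, every MDP has the same value as one choice followed by one independent lottery.

The cancellation in the definition of $\approx$ is also needed. Let $E,F,E',F'$ be the uniform choices among the leaves $\{0,1\}$, $\{0,1,2\}$, $\{0,3\}$ and $\{0,2,4\}$, respectively. With all remaining weights equal to $1/2$, put

$$
X=\mathsf L(E,F),\quad X'=\mathsf L(E',F'),\quad T=\mathsf C(X',X+1),\quad T'=\mathsf C(X,X+2).
$$

**Proposition 6.2.** These two-step MDPs satisfy $T\approx T'$ but $T\not\sim T'$.

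The tree $T$ satisfies (R1) and (R2), so (R3) cannot be dropped from Theorem 5.3.

## 7. Conclusion

We characterized the finite-horizon MDPs that double KL regularization cannot distinguish. For regular MDPs, the response of the first action to the two parameters determines the whole model. These are exact identification results. We do not prove a sample complexity bound for noisy observations or give an efficient reconstruction algorithm. Those questions remain open, as does the corresponding characterization for total variation and $\chi^2$ penalties.

## A. Additional Related Works

**Identities Between Exponential Functions** The main external tool is the theorem of Ax (1971). Lemma B.1 is in the spirit of Bays, Kirby and Wilkie (2010), who also combine it with a comparison of linear dimensions over two fields. Algorithm 1 draws on the factorization of exponential sums (Ritt, 1927) and on normal forms for towers of exponentials and logarithms (Risch, 1979; Macintyre, 1981). Treating irreducible factors as new symbols follows Wilkie (2000), and Proposition 6.2 adapts his identity based on $1-z+z^2$. Lemma B.2 is due to Handelman (1985). We include a proof, using the description of toric closures in Geiger et al. (2006).

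**Structural Identification** Theorem 5.1 has the form of Thompson's (1952) theorem on transformations of game trees. Theorem 5.3 is analogous to Fefferman's (1994) reconstruction of a neural network from its output. The dimension count in Corollary 5.4 is Sontag's (2002).

## B. Proof of the Normal Form

We first state two lemmas.

**Lemma B.1.** Let $\lambda$ be irrational. Let $u_1,\dots,u_n$ be real-analytic on $\mathbb R$ and linearly independent over $\mathbb Q$ modulo affine functions. Then

$$
\operatorname{trdeg}_{\mathbb K}\mathbb K(e^{u_1},\dots,e^{u_n})+\operatorname{trdeg}_{\mathbb K}\mathbb K(e^{\lambda u_1},\dots,e^{\lambda u_n})\ge n.
$$

**Lemma B.2.** Let $F,G$ be real Laurent polynomials. If $FG$ is nonzero with nonnegative coefficients and $F(1,\dots,1)>0$, then $F$ is subtraction-free.

### B.1. Proof of Proposition 4.1

Distinct real exponentials are linearly independent. So the functions $e^{t_\tau\gamma}$, $\gamma\in\Gamma$, span a Laurent polynomial ring, and the claims hold for the empty list. As long as the variables are algebraically independent, $\mathcal R_\tau$ is a polynomial ring over this ring. Its units are the functions $ae^{t_\tau\gamma}$ with $a\ne0$ and $\gamma\in\Gamma$. Evaluation at $x=0$ sets all generators to $1$.

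Suppose that the claims hold when a node of type $\tau$ is reached. Its children have normal forms, so $F=\sum_jw_je^{t_\tau V_{T_j}}$ lies in $\mathcal R_\tau$ and is subtraction-free. Since $F>0$ on $\mathbb R$, no factor $G$ has a real zero. Hence $G$ can be scaled so that $G(0)=1$, and then $p=t_\tau^{-1}\ln G$ is analytic. Suppose that $p$ is appended. This leaves $\mathcal R_\tau$ unchanged.

*Claim (a).* Suppose that $kp=\gamma+\sum_qk_qq$ over the earlier primes, with integers $k\ge1$ and $k_q$, and real $\gamma$. Then

$$
G^k\prod_q(e^{t_\tau q})^{-k_q}=e^{t_\tau\gamma}.
$$

Write the left side as $N/D$ with $N,D\in\mathcal R_\tau$. In the identity $N=e^{t_\tau\gamma}D$, compare the coefficients of one monomial in the variables, which (b) permits, and then compare their largest exponents. This gives $\gamma\in\Gamma$. So the right side is a unit, which contradicts unique factorization.

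*Claim (b).* Let the new list contain $n_{\mathsf C}$ choice primes and $n_{\mathsf L}$ lottery primes. By (a), the functions $xq$, $q\in\mathcal P$, are independent over $\mathbb Q$ modulo affine functions. Apply Lemma B.1 to them. Every $e^{xq}$ lies in $\mathcal R_{\mathsf C}$, which has $n_{\mathsf L}$ variables, so the first transcendence degree is at most $n_{\mathsf L}$. Similarly, the second is at most $n_{\mathsf C}$. Their sum is at least $n_{\mathsf C}+n_{\mathsf L}$, so both bounds are equalities and both sets of variables are algebraically independent. The ring of the opposite type has simply gained a new indeterminate, which preserves the remaining assertions.

*Claim (c).* Write $F=N/D$ with nonnegative coefficients. Then $G$ divides $N$, and Lemma B.2 applies. In the other ring the exponential of $p$ is a variable.

After all factors are processed, $F=ae^{t_\tau\gamma}\prod_p(e^{t_\tau p})^{n_p}$. Evaluating at $0$ gives $a=1$. Taking logarithms gives the normal form, which is unique by (a). $\square$

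### B.2. Proofs of the Technical Lemmas

*Proof of Lemma B.1.* Work in the real vector space of analytic functions modulo affine functions. For a finite-dimensional $\mathbb Q$-subspace $U$, let $\dim U$ be its rational dimension and $\rho(U)$ the dimension of its real span. Let $\mathrm{td}(U)$ be the transcendence degree of $\{e^u:u\in U\}$ over $\mathbb K$. This does not depend on the representatives, and it can be computed from a basis.

We first show that

$$
\mathrm{td}(U)\ge\dim U-\rho(U).\tag{B.1}
$$

Take a basis $v_1,\dots,v_d$ of $U$. Choose rationally independent reals $\gamma_1,\dots,\gamma_m$, with $m\ge1$, such that the $e^{v_i}$ already have transcendence degree $\mathrm{td}(U)$ over $\mathbb R(e^{\gamma_1x},\dots,e^{\gamma_mx})$. By Lemma E.1, the field $\mathbb R(x,v_i,e^{\gamma_jx},e^{v_i})$ has transcendence degree at least $m+d+1$ over $\mathbb R$. It also has transcendence degree at most $1+\rho(U)+m+\mathrm{td}(U)$. This proves (B.1).

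Now let $U$ be spanned by the $u_i$, and put $I=U\cap\lambda U$. Choose $k=\rho(I)$ vectors $y_1,\dots,y_k\in I$ that are independent over $\mathbb R$. The $2k$ vectors $y_i$ and $y_i/\lambda$ lie in $U$. They are independent over $\mathbb Q$ because $\lambda$ is irrational. Extend them to a basis of $U$. Deleting the vectors $y_i/\lambda$ leaves the real span unchanged, so

$$
\rho(U)+\rho(I)\le n.\tag{B.2}
$$

Transcendence degree is submodular, $\rho(U+\lambda U)=\rho(U)$, and $\dim(U+\lambda U)+\dim I=2n$. Hence (B.1) and (B.2) give

$$
\mathrm{td}(U)+\mathrm{td}(\lambda U)\ge\mathrm{td}(U+\lambda U)+\mathrm{td}(I)\ge2n-\rho(U)-\rho(I)\ge n.\qquad\square
$$

*Proof of Lemma B.2.* Write $F=\sum_{\alpha\in E}c_\alpha z^\alpha$ with all $c_\alpha\neq0$. Put $\bar F=\sum_{\alpha\in E}z^\alpha$, and define $\bar G$ likewise. The polynomials $FG$ and $\bar F\bar G$ have nonnegative coefficients and the same Newton polytope. On the positive orthant each of their monomials is at most the largest vertex monomial, so $FG$ is bounded below by a positive multiple of $\bar F\bar G$. Also $|G|$ is at most a multiple of $\bar G$. By connectedness, $F\ge\epsilon\bar F$ on the orthant for some $\epsilon>0$.

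Thus $\ell(u)=\sum_\alpha c_\alpha u_\alpha$ is at least $\epsilon$ on the closure $Y$ of $\{(z^\alpha/\bar F(z))_{\alpha\in E}:z>0\}$ in the probability simplex on $E$.

Consider all binomials $u^k-u^{k'}$ with $\sum k_\alpha=\sum k_\alpha'$ and $\sum k_\alpha\alpha=\sum k_\alpha'\alpha$. We claim that a point $u$ of the simplex where they all vanish lies in $Y$. Let $E_0$ be its support, and let $\Sigma$ be the smallest face of $\operatorname{conv}E$ containing the barycenter of $E_0$. Then $E_0\subset\Sigma$, and the barycenter is a combination of all points of $E\cap\Sigma$ with positive rational weights. The corresponding binomial forces $E_0=E\cap\Sigma$. The binomials supported on $E_0$ then show that $\ln u_\alpha=\langle\theta,\alpha\rangle+\text{const}$ on $E_0$ for some $\theta$. Taking $z=e^{\theta+tv}$, where $v$ exposes $\Sigma$ and $t\to\infty$, proves the claim.

By compactness of the set $\{\ell\le0\}$ in the simplex, there are finitely many such binomials $b_j$ and a constant $K$ such that $\ell+K\sum_jb_j^2>0$ on the simplex. Homogenize with powers of $\sum_\alpha u_\alpha$ and apply Lemma E.2. The substitution $u_\alpha=z^\alpha$ kills every $b_j$ and shows that $\bar F^NF$ has nonnegative coefficients for some $N$. $\square$

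## C. Proofs of the Main Results

### C.1. Proof of Theorem 5.1

The implications (iii) ⇒ (ii) ⇒ (i) are immediate. For (i) ⇒ (iii), we recover the class of a tree from the normal form of its value.

*The group of trees.* Translation respects $\sim$, so $U\sim U'$ implies $T*U\sim T*U'$. Together with (M3), this makes the trees modulo $\sim$ a commutative monoid. Let $\mathbb G$ be its group of differences, written additively. Then $[T]=[T']$ in $\mathbb G$ exactly when $T\approx T'$.

Given $g_j\in\mathbb G$, write $g_j=[T_j]-[U]$ with a common $U$, and put

$$
\tau(w;g_1,\dots,g_k)=[\tau(w;T_1,\dots,T_k)]-[U].
$$

This is well defined because $\tau(w;T_1,\dots,T_k)*W=\tau(w;T_1*W,\dots,T_k*W)$. The resulting operations obey (M1) and (M2), and they commute with adding an element of $\mathbb G$.

*From polynomials to the group.* We define an additive map $\sigma:\Gamma\oplus\bigoplus_p\mathbb Zp\to\mathbb G$ along the list of primes, starting from $\sigma(\gamma)=[\gamma]$. Let $N=\sum_ia_ie^{t_\tau g_i}$ be a Laurent polynomial in the generators of $\mathcal R_\tau$, with $a_i>0$, such that $\sigma$ is already defined on the $g_i$. Put

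$$
\langle N\rangle_\tau=\tau\big((a_i/N(0))_i;(\sigma(g_i))_i\big).
$$

The rules above give

$$
\langle NN'\rangle_\tau=\langle N\rangle_\tau+\langle N'\rangle_\tau,\qquad
\Big\langle\sum_jN_j\Big\rangle_\tau=\tau\Big(\Big(\frac{N_j(0)}{\sum_iN_i(0)}\Big)_j;(\langle N_j\rangle_\tau)_j\Big).\tag{C.1}
$$

By the first identity, $\langle N/D\rangle_\tau=\langle N\rangle_\tau-\langle D\rangle_\tau$ is well defined on subtraction-free functions. Both identities extend to these functions by passing to a common denominator.

For a prime $p$ of type $\tau$, the polynomial $e^{t_\tau p}$ is subtraction-free and involves only earlier primes. Set $\sigma(p)=\langle e^{t_\tau p}\rangle_\tau$. The same formula holds trivially for the opposite type, where the exponential of $p$ is a variable. So $\sigma(f)=\langle e^{t_\tau f}\rangle_\tau$ for every normal form $f$ and both types.

*Conclusion.* Run Algorithm 1 on $T_M$ and $T_{M'}$ together. We claim that $\sigma(V_T)=[T]$ for every subtree. This holds for leaves. At a node, (3.1), (C.1) and induction give

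$$
\sigma(V_T)=\Big\langle\sum_jw_je^{t_\tau V_{T_j}}\Big\rangle_\tau=\tau\big(w;[T_1],\dots,[T_k]\big)=[T].
$$

Under (i) the two roots have the same normal form, so $[T_M]=[T_{M'}]$.

For policies, note that

$$
\ln\frac{\pi_1(a|s_1)}{\pi_1(b|s_1)}=\ln\frac{\widetilde\pi_1(a|s_1)}{\widetilde\pi_1(b|s_1)}+x(V_{T_a}-V_{T_b}).\tag{C.2}
$$

Agreement on a segment extends to $x=0$, which gives $\widetilde\pi_1=\widetilde\pi_1'$. It then gives $V_{T_a*T_b'}=V_{T_b*T_a'}$, and the result for values applies. The converse follows from (C.2). $\square$

### C.2. Proof of Theorem 5.3

We define *regular trees* by their height.

- At height $1$, a regular tree is a choice among at least two distinct leaves.
- At height $2$, it is a lottery over at least two regular trees of height $1$ whose sums $e^{xV}$ have a squarefree product.
- At height $n\ge3$, it is a node over at least two regular trees of height $n-1$ and of the opposite type, no two of which are translates.

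Regular trees are reduced. They remain regular under translation, and under keeping at least two children of the root with any positive weights.

**Lemma C.1.** Let $T$ be regular and $T'$ reduced. If $V_T=V_{T'}$ on an irrational segment, then $T=T'$. If $T$ has height at least $2$, then in any run of Algorithm 1 its normal form is $\gamma+p$, for one prime $p$ with the type of its root.

*Proof.* Run Algorithm 1 on the trees in question. A subtraction-free Laurent polynomial has a positive coefficient at each vertex of its Newton polytope, as one sees by comparing leading terms in a generic direction. So vertex terms cannot cancel in (3.1), and we obtain two facts about a node of type $\tau$.

- **(N1)** The Newton polytope of each child's $e^{t_\tau V}$ lies in that of the node.
- **(N2)** If the node's normal form has no prime of type $\tau$, then every child has the same value as the node. Indeed, the node's $e^{t_\tau V}$ is a monomial, (N1) applies, and all these functions equal $1$ at $x=0$.

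*Height 1.* We show by induction on size that a reduced tree $T'$ for which $e^{xV_{T'}}$ is an exponential sum is a leaf or a choice among leaves. Such a tree is determined by this sum.

By Proposition 4.1(b), the sum involves no variable of $\mathcal R_{\mathsf C}$, so the normal form has no lottery prime. If the root were a lottery, (N2) and induction would make its children identical, which is impossible. If the root is a choice, (N1) shows that the children also give exponential sums. By induction and alternation of types, they are leaves.

*Height $n\ge2$.* Assume the lemma for smaller heights, and let $T=\tau(w;T_1,\dots,T_k)$. We claim that the functions $m_i=e^{t_\tau V_{T_i}}$ are units times squarefree monomials in disjoint nonempty sets of variables.

For $n=2$, each $e^{xV_{T_i}}$ is a nonunit exponential sum and their product is squarefree. So the $V_{T_i}$ are constants plus sums of distinct choice primes, with no prime shared. For $n\ge3$, induction gives $V_{T_i}=\gamma_i+p_i$. It also shows that $p_i=p_j$ would make $T_i$ and $T_j$ translates. This proves the claim.

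The polynomial $\sum_iw_im_i$ has degree one in any variable of $m_1$, and its two coefficients in that variable are coprime. So it is irreducible. It is not a monomial, and hence $V_T=\gamma+p$ with $p$ of type $\tau$.

We now induct on the size of $T'$, for all regular $T$ of height $n$ at once. The tree $T'$ is not a leaf, since $p$ is not constant. If its root had the type opposite to $\tau$, then (N2) and induction would make all its children equal to $T$. So its root has type $\tau$.

The only lattice points of the Newton polytope of $\sum_iw_im_i$ are its vertices. Indeed, the weight of $m_i$ in a convex combination appears as the exponent of each variable of $m_i$. By (N1), each child $T_j'$ of $T'$ therefore satisfies

$$
e^{t_\tau V_{T_j'}}=\sum_ic_{ji}m_i
$$

for a probability vector $c_j$. Suppose that $c_j$ has at least two nonzero entries. Then $T_j'$ has the value of a regular tree of height $n$ and type $\tau$. By induction it equals that tree, which contradicts alternation. So $T_j'$ has the value of some $T_i$, and it equals $T_i$ by the induction on height. The children of $T'$ are distinct, so comparing coefficients gives $T'=T$. $\square$

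*Proof of Theorem 5.3.* By (R3), the trees $T_H(s)$ are pairwise non-translates. Suppose the same holds at step $h+1$. If $T_h(s,a)$ and $T_h(\bar s,\bar a)$ are translates, then their transition rows coincide, so the two pairs coincide by (R2). Hence the $T_h(s)$ are pairwise non-translates too. With (R1) and (R3), this shows that $T_M$ is regular, and that the states of $M$ correspond bijectively to the translation classes of its choice-rooted subtrees.

(a) Lemma C.1 gives $\mathrm{red}(T_{M'})=T_M$. By the construction of the reduced form, each choice-rooted subtree of $\mathrm{red}(T_{M'})$ is a translate of some $\mathrm{red}(T_h'(s))$. This gives the bound on the number of states.

(b) We first show that $V_{M'}=V_M+\kappa$ for a constant $\kappa$. This needs proof only in the policy case, where (C.2) gives $\widetilde\pi_1=\widetilde\pi_1'$ and

$$
V_{T_a}-V_{T_b}=V_{T_a'}-V_{T_b'}.
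$$

For $a\ne b$, the left side is constant if $H=1$. If $H\ge2$, Lemma C.1 shows that it is a constant plus $p_a-p_b$, for distinct primes $p_a,p_b$. The same holds for $M'$. By Proposition 4.1(a), either both horizons equal $1$, or $p_a=p_a'$ for all $a$. In both cases $V_{T_a'}-V_{T_a}$ is a constant $\kappa$ that does not depend on $a$.

Lemma C.1 now gives $T_{M'}=T_M+\kappa$, so the horizons agree. Match the states through their translation classes, so that $T_h'(s)=T_h(s)+\Phi_h(s)$. Matching the children of these trees matches the actions and their reference probabilities. Matching the grandchildren gives $P'=P$ and (5.1). At step $H$ the children are the rewards themselves. $\square$

**Lemma C.2.** Choose an action $a_s$ at each $s\in\mathcal S_H$. If the numbers $r_H(s,a)-r_H(s,a_s)$, $a\ne a_s$, are linearly independent over $\mathbb Q$, then (R3) holds.

*Proof.* The rewards at each state are clearly distinct. Multiply each $Z_s$ by a unit so that its exponents are $0$ and these differences. Suppose that $G^2$ divides $\prod_sZ_s$, where $G$ is irreducible in the Laurent ring of some finitely generated group. Then $G$ divides some $Z_s$.

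Take a $\mathbb Q$-linear functional $\varphi$ that equals $1$ on one difference at $s$ and $0$ on all other differences. The derivation $e^{\gamma x}\mapsto\varphi(\gamma)e^{\gamma x}$ sends the product to a unit times $\prod_{s'\ne s}Z_{s'}$. So $G$ also divides some other $Z_{s'}$. The Newton polytope of $G$ is then a Minkowski summand of two polytopes in independent subspaces. It is therefore a point, and $G$ is a unit, a contradiction. $\square$

### C.3. Proof of Corollary 5.4

The MDPs in question form finitely many semialgebraic families of dimension at most $d=HSA(S+1)$. Values and first-step policies are definable in $\mathbb R_{\exp}$, jointly in the MDP and $(\beta,\eta)$. We use Lemma E.3 throughout.

Consider the slopes $c$ for which some pair of these MDPs agrees on the whole ray but not everywhere. This set is definable, and it contains no irrational number by Theorem 5.1. So it is finite.

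Fix any other $c$. For a pair that does not agree everywhere, the set of $\eta$ at which it agrees on the ray has empty interior, by analyticity. It is therefore finite. Hence the tuples $(M,M',\eta_1,\dots,\eta_m)$ in which such a pair agrees at every $\eta_i$ form a definable set of dimension at most $2d<m$. The closure of its projection to $\mathbb R^m$ is the required null set.

For the lower bound, fix a reference policy and rewards satisfying (R3). Let the kernels range over those with full support and distinct rows. This family has dimension at least $(H-2)SA(S-1)$. By Theorem 5.3(b), each member shares its value function with only finitely many others. A sufficient set of $m'$ parameter pairs thus gives a definable map into $\mathbb R^{m'}$ with finite fibers. This forces $m'\ge(H-2)SA(S-1)$. $\square$

## D. Proofs of the Sharpness Results

*Proof of Proposition 6.1.* (a) Fix $s\in\mathcal S_H$. Add $\kappa$ to $r_H(s,\cdot)$ and subtract $\kappa P_{H-1}(s|\cdot,\cdot)$ from $r_{H-1}$. When $\beta=\infty$ the backup is an expectation, so $Q_{H-1}$ is unchanged. By (R1), a large $\kappa$ creates a new largest leaf. Reduction preserves the set of leaves, so $T_{M'}\not\approx T_M$ by Theorem 5.3(a).

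(b) Lower a non-maximal last-step reward until it creates a new smallest leaf. When $\eta=0$ this changes no $V_h$. Conclude as in (a).

(c) Write $c=l/k$ with positive integers $l,k$. Let $C$ be the uniform choice between $0$ and $k$, and $L$ the uniform lottery between $0$ and $-l$. On the ray $l/\beta=k/\eta$, so

$$
lV_C+kV_L=(l\eta-k\beta)\ln\frac{1+e^{k/\eta}}2=0.
$$

Off the ray $lV_C+kV_L\ne0$, because $V_L$ is strictly increasing in $\beta$. Let $M'$ be $M$ followed by $l$ copies of $C$ and $k$ copies of $L$.

Finally, let $\beta=\eta$. In terms of $e^{xV}$, choices take weighted arithmetic means and lotteries take weighted harmonic means. By induction,

$$
e^{xV_M}=\frac{\sum_iu_ie^{xa_i}}{\sum_jv_je^{xb_j}}
$$

for probability vectors $u,v$ and reals $a_i,b_j$. So $V_M$ is the value of $\mathsf C(u;a)*\mathsf L(v;-b)$. $\square$

*Proof of Proposition 6.2.* Both $F'*E$ and $F*E'$ reduce to the uniform choice on $\{0,\dots,5\}$. Hence $X'*E\sim X*E'$, and

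$$
T*E\sim\mathsf C(E',E+1)*X,\qquad T'*E\sim\mathsf C(E,E+2)*X.
$$

Both first factors reduce to the uniform choice on $\{0,1,2,3\}$. So $T\approx T'$.

The trees $T$ and $T'$ are reduced and distinct. To prove $T\not\sim T'$, it suffices to show that in any tree with reduced form $T$, exchanging a subtree $U*U'$ preserves the reduced form. This is clear if either factor reduces to a leaf, so assume that neither does.

During reduction, the children of a lottery node in a reduced subtree remain children of a common lottery node. So every lottery node in the reduced form of a subtree has children $\{E',F'\}$ or $\{E+1,F+1\}$.

The tree $U$ has two different leaves. A lottery in $\mathrm{red}(U')$ would therefore occur with two different translations, which these two sets do not allow. So $\mathrm{red}(U')$ is a choice $D$ among at least two leaves.

Suppose that $\mathrm{red}(U)$ contains a lottery, and take a lowest one. Its children remain distinct after $D$ is appended. So the leaf distribution of $D$ is a convolution factor of both $E$ and $F$, or of both $E'$ and $F'$. A two-point distribution has no nontrivial factor other than its own translates. Thus $1+z$ divides $1+z+z^2$, or $1+z^3$ divides $1+z^2+z^4$, where $z=e^x$. Both fail at $x=i\pi$.

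Hence both factors reduce to choices among leaves. Their exchange does not alter the reduced form. $\square$

## E. Auxiliary Lemmas

**Lemma E.1** (Ax, 1971, Theorem 3). Let $u_1,\dots,u_n$, with $n\ge1$, be real-analytic functions on $\mathbb R$ that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.

**Lemma E.2** (Pólya, 1928). If a real homogeneous polynomial $f$ is strictly positive on the probability simplex, then $(\sum_iu_i)^Nf(u)$ has nonnegative coefficients for all large $N$.

**Lemma E.3** (Wilkie, 1996; van den Dries, 1998, Chapter 4). Every subset of $\mathbb R$ definable in the real exponential field $\mathbb R_{\exp}$ is a finite union of points and intervals. Definable sets have a dimension that is preserved by closure, is not increased by definable maps, and is preserved by definable maps with finite fibers. A definable subset of $\mathbb R^m$ of dimension less than $m$ has Lebesgue measure zero.
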